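\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\W}{\mathcal W}
\newcommand{\RT}{\mathscr R_T}

\title{Approximate Controllability of the Heat Equation in a Half-Plane by a Bounded Dirichlet Control: a Proof by Products of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Fardigola and Khalina: the system $w_t=\Delta w$, $w(0,x_2,t)=u(x_2,t)$, $x_1>0$, $x_2\in\R$, $t\in(0,T)$, is approximately controllable in $L^2(\R_+\times\R)$ by bounded controls, the bound not being prescribed. Up to a fixed weight, the end states produced by point pulses on the boundary are Gaussians. These Gaussians span an algebra, so the Stone--Weierstrass theorem applies. No duality, unique continuation, integral transform, or orthogonal expansion is needed. Explicit step controls supported in a given boundary segment are also obtained, with an error bound and an example.

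\smallskip
\noindent\emph{Key words:} heat equation, approximate controllability, half-plane, Stone--Weierstrass theorem.
\end{abstract}

\section{Introduction}\label{s1}

Let $T>0$, $\R_+=(0,+\infty)$, and $\Omega=\R_+\times\R$. This paper concerns the control system
\begin{align}
&w_t=\Delta w, && x\in\Omega,\ t\in(0,T),\label{eq}\\
&w(0,x_2,t)=u(x_2,t), && x_2\in\R,\ t\in(0,T),\label{bc}\\
&w(x,0)=w^0(x), && x\in\Omega,\label{ic}
\end{align}
where $w^0\in L^2(\Omega)$ and the control $u$ is taken from the linear space
\[
U[0,T]=\Big\{u\in L^\infty(\R\times(0,T))\ \Big|\ \sup_{t\in[0,T]}|u(\cdot,t)|\in L^2(\R)\Big\}.
\]

In a smooth bounded domain, the heat equation is null-controllable in any time \cite{FI,LR}. In a half-space it is not, as Micu and Zuazua showed \cite{MZ}. Fardigola and Khalina \cite[Theorem 4.1]{FK} proved that system \eqref{eq}--\eqref{ic} is nevertheless approximately controllable in $L^2(\Omega)$. They note that approximate controllability is asserted in \cite{MZ} without proof. Their argument expands the target in products of Hermite functions and treats the factor in $x_1$ by their earlier theorem for a half-axis \cite[Theorem 7.2]{FK1}. The controls are built on the Fourier side and recovered by means of identities for Hermite polynomials.

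The shortest other route known to us is the standard one, by duality (see \cite[Chap.~11]{TW} for the principle). A state orthogonal to the reachable set generates a solution of the adjoint problem with zero Cauchy data on the boundary, and this solution must be shown to vanish. For that one can invoke Holmgren's theorem. In a half-plane one can instead take the Fourier transform, continue analytically in time, and apply the uniqueness theorem for the Laplace transform at almost every tangential frequency. The latter theorem is in turn usually derived from the Weierstrass approximation theorem.

The proof given here applies the approximation theorem, in Stone's form, to the end states themselves, and all the intermediate steps disappear. A point pulse applied at $x_2=y$ at the time $T-s$ produces, at the time $T$, a constant multiple of
\[
x_1e^{-|x|^2/(4T)}\cdot e^{-a|x|^2+bx_2},\qquad a=\frac1{4s}-\frac1{4T},\quad b=\frac y{2s}.
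\]
As $s$ runs over $(0,T)$ and $y$ over $\R$, the pair $(a,b)$ runs over $\R_+\times\R$. This set is closed under addition, so the second factors span an algebra. They also determine $|x|$ and $x_2$, so they separate the points of the half-plane. It only remains to replace point pulses by bounded ones, which is done by dominated convergence.

The ingredients have precedents. Applying the Stone--Weierstrass theorem to Gaussians with arbitrary centres and widths is a known device in the theory of neural networks \cite{GP,HKK}, and Bernstein polynomials appear in that setting in \cite{B}. On a half-axis, the parameter $1/(4s)$ is used to write the end state as a Laplace transform in $x_1^2$; see \cite{AHS} and \cite[Section 2]{O}. Step controls approximating the Dirac distribution and its derivatives are used in \cite{FK1,FK}. A theorem of Stone--Weierstrass type yields approximate controllability in \cite{BDP}, where the products are generated by a nonlinear term of the equation. What we add is the observation that the two restrictions imposed by the linear boundary control problem (centres on the boundary and $s<T$) survive multiplication and leave enough Gaussians to separate points. We know of no earlier proof of the theorem based on it.

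Section \ref{s2} fixes the notation, and Section \ref{s3} sets up the problem. The proof of the theorem is in Section \ref{s4} and does not depend on what follows it. Since the method of \cite{FK} is constructive, we show in Section \ref{s5} that the present one is too; the controls obtained there act on an arbitrarily short boundary segment. Section \ref{s6} contains an example.

\section{Notation}\label{s2}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Functions are real-valued; complex states are handled by treating their real and imaginary parts separately. The spaces $C_c(\Omega)$ and $C_c^1(\Omega)$ consist of the continuous and the continuously differentiable functions with compact support in the open set $\Omega$. Both are dense in $L^2(\Omega)$. For a locally compact Hausdorff space $X$, let $C_0(X)$ be the space of continuous functions vanishing at infinity, with the supremum norm $\|\cdot\|_\infty$.

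\begin{theorem}[Stone--Weierstrass; see {\cite[Section 4.7]{F}}]\label{sw}
Let $\mathcal A$ be a linear subspace of $C_0(X)$ closed under multiplication. If $\mathcal A$ separates the points of $X$ and its elements have no common zero, then $\mathcal A$ is dense in $C_0(X)$.
\end{theorem}

For $x\in\Omega$, $y\in\R$, and $s>0$, put
\begin{equation}\label{K}
K_{y,s}(x)=\frac{x_1}{4\pi s^2}\exp\left(-\frac{x_1^2+(x_2-y)^2}{4s}\right),
\qquad
\rho(x)=x_1e^{-|x|^2/(4T)}.
\end{equation}
Note that $\rho>0$ on $\Omega$ and $\|\rho\|=\sqrt\pi\,T$.

\section{Problem formulation and preliminary results}\label{s3}

Solutions are understood as in \cite{FK}: we require that $w(\cdot,t)\in L^2(\Omega)$ for $t\in[0,T]$, and that the extensions $W$ and $W^0$ of $w$ and $w^0$, odd in $x_1$, satisfy
\[
W_t=\Delta W-2u(x_2,t)\delta'(x_1),\qquad W(\cdot,0)=W^0
\]
in $\R^2$. The unique solution of this Cauchy problem is given by Duhamel's formula with the heat kernel $E_t(x)=(4\pi t)^{-1}e^{-|x|^2/(4t)}$ (see, e.g., \cite[Chap.~7]{S}). Since $-2\partial_{x_1}E_s(x_1,x_2-y)=K_{y,s}(x)$, on $\Omega$ this is the classical representation $w=\W_0+\W_u$, where
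\begin{equation}\label{sol}
\W_0(\cdot,t)=E_t*W^0,\qquad
\W_u(x,t)=\int_0^t\!\int_\R K_{y,s}(x)\,u(y,t-s)\,dy\,ds.
\end{equation}

Both terms do belong to $L^2(\Omega)$ for each $t$. For $\W_0$ this is Young's inequality. As for $\W_u$, the kernel $K_{y,s}$ is the product of a probability density in $x_2-y$ and the function $x_1(4\pi s^3)^{-1/2}e^{-x_1^2/(4s)}$, whose norm in $L^2(\R_+)$ is $Cs^{-3/4}$. Hence the inequalities of Minkowski and Young give $\|\W_u(\cdot,t)\|\le 4Ct^{1/4}\,\|\sup_\tau|u(\cdot,\tau)|\,\|_{L^2(\R)}$.

The states reachable from $w^0$ in the time $T$ form the set
\begin{equation}\label{reach}
\RT(w^0)=\big\{\W_0(\cdot,T)+\W_u(\cdot,T)\ \big|\ u\in U[0,T]\big\}=\W_0(\cdot,T)+\RT(0),
\end{equation}
and $\RT(0)$ is a linear subspace of $L^2(\Omega)$.

\begin{definition}
We call $w^0\in L^2(\Omega)$ \emph{approximately controllable} to $w^T\in L^2(\Omega)$ in the time $T$ if $w^T$ lies in the closure $\overline{\RT(w^0)}$ of $\RT(w^0)$ in $L^2(\Omega)$.
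\end{definition}

In \cite{FK}, the definition is phrased for the odd extensions. The two versions are equivalent, because odd extension maps $L^2(\Omega)$ onto the subspace of $L^2(\R^2)$ of functions odd in $x_1$ and multiplies norms by $\sqrt2$.

\section{Approximate controllability}\label{s4}

The following is the main theorem of \cite{FK}.

\begin{theorem}\label{main}
For every $T>0$ and every $w^0\in L^2(\Omega)$, we have $\overline{\RT(w^0)}=L^2(\Omega)$.
\end{theorem}

For $y\in\R$, $0<s\le T$, and $0<h\le s/2$, let $u_{y,s}^h\in U[0,T]$ be equal to $h^{-2}$ on the square $(y,y+h)\times(T-s,T-s+h)$ and to $0$ elsewhere.

\begin{lemma}\label{pulse}
Let $y\in\R$ and $0<s\le T$. Then $\W_{u_{y,s}^h}(\cdot,T)\to K_{y,s}$ in $L^2(\Omega)$ as $h\to0$. In particular, $K_{y,s}\in\overline{\RT(0)}$.
\end{lemma}

\begin{proof}
By \eqref{sol},
\begin{equation}\label{mean}
\W_{u_{y,s}^h}(x,T)=\frac1{h^2}\int_{s-h}^s\int_y^{y+h}K_{\eta,\xi}(x)\,d\eta\,d\xi .
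\end{equation}
This mean value tends to $K_{y,s}(x)$ for each $x\in\Omega$. Since $(x_2-\eta)^2\ge x_2^2/2-\eta^2$ and $s/2\le\xi\le s$, it lies between $0$ and $Cx_1e^{-|x|^2/(8s)}$ with $C$ independent of $x$ and $h$. The dominated convergence theorem gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal A\subset C_0(\overline\Omega)$ be the linear span of the functions
\[
g_{a,b}(x)=e^{-a|x|^2+bx_2},\qquad a>0,\ b\in\R.
\]
By \eqref{K}, the product $\rho g_{a,b}$ is a constant multiple of $K_{y,s}$ with $s=T/(1+4aT)\in(0,T)$ and $y=2sb$. Thus Lemma \ref{pulse} gives $\rho\mathcal A\subset\overline{\RT(0)}$.

The functions $g_{a,b}$ are positive, and $g_{a,b}\,g_{a',b'}=g_{a+a',b+b'}$. The values $g_{1,0}(x)$ and $g_{1,1}(x)$ determine $|x|$ and $x_2$, and hence $x$, because $x_1\ge0$. By Theorem \ref{sw}, $\mathcal A$ is dense in $C_0(\overline\Omega)$.

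Let $f\in C_c(\Omega)$. Then $f/\rho$, extended by zero, belongs to $C_0(\overline\Omega)$, and so
\[
\inf_{g\in\mathcal A}\|f-\rho g\|\le\|\rho\|\,\inf_{g\in\mathcal A}\|f/\rho-g\|_\infty=0 .
\]
Therefore $\overline{\RT(0)}$ contains $C_c(\Omega)$ and is equal to $L^2(\Omega)$. By \eqref{reach}, so is $\overline{\RT(w^0)}$.
\end{proof}

\section{Numerical solution to the approximate controllability problem}\label{s5}

Two Gaussians already separate the points of $\Omega$. Using them as coordinates, we can replace Theorem \ref{sw} by Bernstein's polynomials and obtain the control from finitely many values of a smooth approximation to the target.

Fix $\ell>0$ and put
\[
p(x)=e^{-|x|^2/(4T)},\qquad q(x)=e^{-|x-(0,\ell)|^2/(4T)} .
\]
The map $x\mapsto(p,q)$ is a diffeomorphism of $\Omega$ onto an open set $D\subset(0,1)^2$. Indeed, its inverse is
\[
x_2=\frac\ell2+\frac{2T}\ell\ln\frac qp,\qquad x_1=\sqrt{-4T\ln p-x_2^2},
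\]
and $D$ is the set where the radicand is positive. Given $f\in C_c^1(\Omega)$, define $\Phi$ on $D$ by
\[
\Phi\big(p(x),q(x)\big)=f(x)/\rho(x),\qquad x\in\Omega,
\]
and put $\Phi=0$ outside $D$. The support of $\Phi$ is a compact subset of $D$, so $\Phi\in C^1(\R^2)$. For $N\in\N$ and $0\le j,k\le N$, put
\begin{gather*}
c_{jk}=\binom Nj\binom Nk\sum_{m=0}^j\sum_{n=0}^k(-1)^{j+k-m-n}\binom jm\binom kn\,\Phi\Big(\frac mN,\frac nN\Big),\\
s_{jk}=\frac T{j+k+1},\qquad y_{jk}=\frac{k\ell}{j+k+1},\qquad
\gamma_{jk}=4\pi s_{jk}^2\exp\left(-\frac{(j+1)k\ell^2}{4T(j+k+1)}\right).
\end{gather*}
Completing the square in $(j+1)|x|^2+k|x-(0,\ell)|^2$ shows that
\begin{equation}\label{mono}
\rho\,p^jq^k=\gamma_{jk}K_{y_{jk},s_{jk}} .
\end{equation}

\begin{theorem}\label{explicit}
Let $\ell>0$, $f\in C_c^1(\Omega)$, $N\in\N$, and $0<h\le\min\{T/(4N+2),\,\ell/(N+1)\}$. Then the step control
\begin{equation}\label{control}
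u=\sum_{j,k=0}^Nc_{jk}\,\gamma_{jk}\,u^h_{y_{jk},s_{jk}}\in U[0,T]
\end{equation}
vanishes for $x_2\notin[0,\ell]$ and satisfies
\begin{equation}\label{err}
\|f-\W_u(\cdot,T)\|\le T\sqrt{\frac\pi{2N}}\,\max|\nabla\Phi|+4\pi\big(1+\sqrt T\big)\,9^Nh\,\max|\Phi| .
\end{equation}
\end{theorem}

\begin{proof}
The restriction on $h$ gives $h\le s_{jk}/2$ and $y_{jk}+h\le\ell$. Hence $u$ is well defined and has the stated support.

Let $\beta_m(p)=\binom Nm p^m(1-p)^{N-m}$. Expanding $(1-p)^{N-m}$ and using $\binom Nm\binom{N-m}{j-m}=\binom Nj\binom jm$, we get
\[
B(p,q):=\sum_{m,n=0}^N\Phi\Big(\frac mN,\frac nN\Big)\beta_m(p)\beta_n(q)=\sum_{j,k=0}^Nc_{jk}\,p^jq^k .
\]
For $0\le p\le1$, the binomial weights $\beta_m(p)$ are nonnegative, their sum is $1$, and
\[
\sum_{m=0}^N\Big(\frac mN-p\Big)^2\beta_m(p)=\frac{p(1-p)}N\le\frac1{4N}.
\]
The mean value theorem and the Cauchy--Schwarz inequality now give the classical bound $|\Phi-B|\le(2N)^{-1/2}\max|\nabla\Phi|$ on $[0,1]^2$. Multiplying by $\rho$ and using \eqref{mono}, we obtain
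\begin{equation}\label{e1}
\Big\|f-\sum_{j,k=0}^Nc_{jk}\gamma_{jk}K_{y_{jk},s_{jk}}\Big\|\le T\sqrt{\frac\pi{2N}}\,\max|\nabla\Phi| .
\end{equation}

It remains to estimate the error in Lemma \ref{pulse}. Evaluating Gaussian integrals, we find
\[
\|\partial_\eta K_{\eta,\xi}\|^2=\frac1{64\pi\xi^3},\qquad
\|\partial_\xi K_{\eta,\xi}\|^2=\frac3{32\pi\xi^4}.
\]
For $\xi\ge s/2$, these quantities do not exceed $s^{-3}$ and $s^{-4}$, respectively. By \eqref{mean} and Minkowski's inequality,
\begin{equation}\label{e2}
\big\|\W_{u_{y,s}^h}(\cdot,T)-K_{y,s}\big\|\le h\big(s^{-3/2}+s^{-2}\big)\le\big(1+\sqrt T\big)\,h\,s^{-2}.
\end{equation}
Finally, $\gamma_{jk}\le4\pi s_{jk}^2$ and $|c_{jk}|\le\binom Nj\binom Nk2^{j+k}\max|\Phi|$, whence $\sum_{j,k}|c_{jk}|\le9^N\max|\Phi|$. Together with \eqref{e1} and \eqref{e2}, this proves \eqref{err}.
\end{proof}

Given $w^0,w^T\in L^2(\Omega)$ and $\varepsilon>0$, one can therefore proceed as follows.
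\begin{enumerate}
\item By truncation and mollification, find $f\in C_c^1(\Omega)$ with $\|w^T-\W_0(\cdot,T)-f\|<\varepsilon/3$.
\item Choose $N$, and then $h$, so that each term on the right of \eqref{err} is less than $\varepsilon/3$.
\item Apply control \eqref{control}. Then $\|w(\cdot,T)-w^T\|<\varepsilon$.
\end{enumerate}
This proves Theorem \ref{main} once more, now without Theorem \ref{sw} and with controls supported in $[0,\ell]\times[0,T]$. By translation in $x_2$, any boundary segment of positive length can be used. The amplitudes may be very large, and we make no claim of numerical efficiency.

\section{Example}\label{s6}

For particular data, any convenient polynomial in $p$ and $q$ can take the place of $B$.

\begin{example}
Let $w^0(x)=x_1e^{-|x|^2/(8T)}$, which is the initial state of the example in \cite[Section 6]{FK} up to a constant factor, and let $w^T=0$. Since $E_T*E_{2T}=E_{3T}$, we have
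\[
\W_0(x,T)=\tfrac49\,x_1e^{-|x|^2/(12T)}=\tfrac49\,\rho\,p^{-2/3}.
\]
The coefficients $d_n=\prod_{i=1}^n\big(1-\frac1{3i}\big)$ of the binomial series $p^{-2/3}=\sum_{n\ge0}d_n(1-p)^n$ are positive and decreasing. Moreover, $(1-p)^N\le e^{-Np}\le(Np)^{-1/4}$ and $\rho=x_1p$. Hence
\[
0\le\rho\Big(p^{-2/3}-\sum_{n=0}^{N-1}d_n(1-p)^n\Big)\le x_1p^{1/3}(1-p)^N\le N^{-1/4}x_1p^{1/12},
\]
where $\|x_1p^{1/12}\|=12\sqrt\pi\,T$. In accordance with \eqref{mono} for $k=0$, take
\[
u=-\frac{16\pi T^2}9\sum_{n=0}^{N-1}d_n\sum_{j=0}^n\binom nj\frac{(-1)^j}{(j+1)^2}\,u^h_{0,\,T/(j+1)},\qquad 0<h\le\frac T{2N}.
\]
By Lemma \ref{pulse}, the corresponding solution of \eqref{eq}--\eqref{ic} satisfies
\[
\lim_{h\to0}\|w(\cdot,T)\|\le\frac{16\sqrt\pi\,T}{3N^{1/4}} .
\]
\end{example}

\end{document}
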